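# When do projections characterize a Wiener chaos?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $p,n\ge2$, and let $X$ be a random vector in $\mathbb R^n$ whose projection on every hyperplane has the law of a vector in the $p$-th Wiener chaos. We show that this forces $X$ to have such a law if and only if $p=n=2$. In every other case we construct an $X$ with this property whose law does not arise in any finite sum of chaoses. For $p=2$ and $n\ge3$, each linear form in our example is a centered combination of at most three independent gamma variables. For $p=3$ and $n=2$, the example is rotation invariant, has the marginals of $N^3-3N$ with $N$ standard normal, and lies on a circle with probability $\sqrt{2\pi/(3e)}$.

## 1 Introduction and overview

### 1.1 On the Cramér–Wold device

The laws of the linear forms $\langle t,X\rangle$ determine the law of a random vector $X$. Whether they pass their structure on to $X$ is another matter. They do so for Gaussian laws and for stable laws of index at least one (see [18]). They do not for stable laws of smaller index [16, 10], or for infinitely divisible laws [8].

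Arras, Azmoodeh, Poly and Swan [1] characterize linear combinations of gamma variables by Stein identities. Their operators cover both the finite-rank elements of the second Wiener chaos and the projections of the multivariate gamma law of Krishnamoorthy and Parthasarathy. This suggests a converse question. If every projection of a vector satisfies one of the second chaos identities, do all the projections come from a single Gaussian process?

We ask this in every chaos, and under a stronger hypothesis: the projections on all *hyperplanes*, and not only on lines, are assumed to have the right form.

### 1.2 The problem on Wiener space

Let $W$ be an isonormal Gaussian process over a real, separable, infinite-dimensional Hilbert space $\mathfrak H$. We write $H_q$ for the monic Hermite polynomials and $I_q$ for the multiple integrals, so that $I_q(h^{\otimes q})=H_q(W(h))$ when $\|h\|=1$. The $q$-th chaos is $\mathcal H_q$, and $\mathcal P_q=\mathcal H_0\oplus\dots\oplus\mathcal H_q$. The letters $N,N_j$ denote independent standard normal variables.

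**Definition 1.1.** A random vector $X\in\mathbb R^n$ is an *$\mathcal H_p$-vector* (resp. a *$\mathcal P_p$-vector*) if it is equal in law to a vector with components in $\mathcal H_p$ (resp. $\mathcal P_p$). It is a *polynomial vector* if it is a $\mathcal P_q$-vector for some $q$. Its *hyperplane projections* are the vectors $LX$ with $L:\mathbb R^n\to\mathbb R^{n-1}$ linear.

**Theorem 1.1.** *Let $p,n\ge2$.*

1. *If $p=n=2$, every random vector in $\mathbb R^n$ whose hyperplane projections are $\mathcal H_p$-vectors is an $\mathcal H_p$-vector.*
2. *If $(p,n)\ne(2,2)$, there is a random vector in $\mathbb R^n$ whose hyperplane projections are all $\mathcal H_p$-vectors and which is not a polynomial vector.*

The closest earlier work is that of Bogachev, Kosov, Nourdin and Poly [3]. After their Theorem 1.2 they raise in passing the case of lines and $p=2$, as an obstacle to a possible proof, and then take another route. We know of no earlier treatment of hyperplanes or of $p\ge3$.

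The case $p=2$ is tied to determinantal representations of polynomials. Part 1 is a short deduction from the theorem of Helton and Vinnikov [11]. Brändén [5] and Netzer and Thom [17] showed that this theorem fails in more variables. For lines, and in some dimensions, one can assemble a probabilistic counterexample from [17] and the Wishart laws on Lorentz cones (see [15]). Our quadratic example works for hyperplanes in every dimension $n\ge3$.

The main point is part 2 for $p\ge3$, where no spectral description of the laws is available. For $p=3$ we extend a cubic law to one more dimension and find that it acquires a singular component, which violates a zero–one law. A stationary phase argument then carries this obstruction to all higher orders.

## 2 Projection characterizations and main results

Theorem 1.1 is the union of Theorems 2.1–2.4, which are proved in Section 3. Given $b\in\mathbb R^n$, we write $\ell(t)=\langle b,t\rangle$.

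### 2.1 The second Wiener chaos in the plane

**Theorem 2.1.** *Let $X$ be a random vector in $\mathbb R^2$. Suppose that for each $t\in\mathbb R^2$ there is a square summable real sequence $(\lambda_j(t))$ with*
$$\langle t,X\rangle\overset{\rm law}=\sum_j\lambda_j(t)(N_j^2-1).$$
*Then $X$ is an $\mathcal H_2$-vector.*

No regularity in $t$ is assumed. It is essential, however, that the squares be central.

**Proposition 2.1.** *Let $b\in\mathbb R^2$ with $|b|>1$. There is a random vector $X\in\mathbb R^2$ such that, for all $t$,*
$$\langle t,X\rangle\overset{\rm law}=(\ell(t)+|t|)\big(N_1+\tfrac1{\sqrt2}\big)^2+(\ell(t)-|t|)\big(N_2+\tfrac1{\sqrt2}\big)^2 .\tag{2.1}$$
*It is not a polynomial vector.*

Hence, with $\mathcal P_p$ in place of $\mathcal H_p$, the characterization by hyperplane projections fails for all $p,n\ge2$.

### 2.2 Combinations of three gamma variables

**Theorem 2.2.** *Let $n\ge3$ and $b\in\mathbb R^n$ with $|b|>1$. There is a random vector $X\in\mathbb R^n$ such that, for $t$ near $0$,*
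$$\mathbb E\,e^{\langle t,X\rangle}=e^{-n\ell(t)}\,\big(1-2\ell(t)\big)^{-(n-2)/2}\,\big((1-2\ell(t))^2-4|t|^2\big)^{-1/2}.\tag{2.2}$$
*Its hyperplane projections are $\mathcal H_2$-vectors, and it is not a polynomial vector.*

Here $\langle t,X\rangle$ is a combination of independent centered chi-squares with $1$, $1$ and $n-2$ degrees of freedom. By [1, Corollary 2.1] it has a Stein operator of order at most three, whatever the dimension.

### 2.3 A rotation invariant law for the third chaos

For $n\ge2$ put
$$v_n=\frac{4(n+1)^3}{27},\qquad a_n=\frac{2\sqrt{\pi/3}}{\Gamma(n/2)}\Big(\frac{n+1}6\Big)^{(n-1)/2}e^{-(n+1)/6}.$$

**Theorem 2.3.** *Let $n\ge2$ and let $G$ be standard Gaussian in $\mathbb R^{n-1}$. There is an $O(n)$-invariant random vector $Z\in\mathbb R^n$ such that*
$$(Z_1,\dots,Z_{n-1})\overset{\rm law}=(|G|^2-n-1)\,G.\tag{2.3}$$
*It satisfies*
$$\mathbb P(|Z|^2=v_n)=a_n\in(0,1)\setminus\{\tfrac12\}.\tag{2.4}$$
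*Its hyperplane projections are $\mathcal H_3$-vectors, and it is not a polynomial vector.*

**Example 2.1.** For $n=2$, the variable $Z_1\cos\theta+Z_2\sin\theta$ has the law of $N^3-3N$ for every $\theta$, and $\mathbb P(|Z|=2)=\sqrt{2\pi/(3e)}\approx0.878$.

### 2.4 Higher chaoses

**Theorem 2.4.** *Let $p\ge4$ and $n\ge2$. Let $Z$ be as in Theorem 2.3 and independent of $N$, and set*
$$X^\varepsilon=H_p(N)\,e_1+\varepsilon H_{p-3}(N)\,Z,$$
*where $e_1$ is the first coordinate vector. The hyperplane projections of $X^\varepsilon$ are $\mathcal H_p$-vectors. There is $\varepsilon_0=\varepsilon_0(p,n)>0$ such that $X^\varepsilon$ is not a polynomial vector for $0<\varepsilon<\varepsilon_0$.*

**Remark 2.1.** The proof gives no explicit value for $\varepsilon_0$.

**Remark 2.2.** Herry, Malicet and Poly [12] show that the $\mathcal P_q$-vectors are closed under convergence in law. Thus none of our examples is a limit of Gaussian polynomial vectors of bounded degree. Our proofs do not use their theorem.

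### 2.5 Application: Stein identities and multivariate gamma laws

For a finite real list $\lambda$, put $P_\lambda(z)=\prod_j(1-2\lambda_jz)$. By [1, Lemma 2.1], an integrable variable $Y$ has the law of $\sum_j\lambda_j(N_j^2-1)$ if and only if
$$\mathbb E\Big[\Big(Y+\sum_j\lambda_j\Big)P_\lambda\big(\tfrac d{dx}\big)f(Y)+\tfrac12P_\lambda'\big(\tfrac d{dx}\big)f(Y)\Big]=0\quad\text{for all }f\in\mathcal S(\mathbb R).\tag{2.5}$$
Theorems 2.1 and 2.2 therefore answer the question of Section 1.1.

**Corollary 2.1.** *Let $X\in\mathbb R^n$ be integrable, and suppose that each $\langle t,X\rangle$ satisfies (2.5) for some list $\lambda(t)$. If $n\le2$, then $X$ is an $\mathcal H_2$-vector. If $n\ge3$, it need not be a polynomial vector.*

Prescribing gamma marginals does not force the multivariate gamma law either. The following example belongs to the multi-affine gamma laws studied by Bernardoff [2].

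**Example 2.2.** Let $C$ be the $3\times3$ Hermitian matrix with diagonal entries $3$ and $C_{12}=C_{23}=C_{31}=-1-2i$. Its principal minors of orders $1,2,3$ are $3,4,4$, so it is positive definite. With $T=\operatorname{diag}(t)$ and $z_j=(1-t_j)^{-1}$,
$$\det(I-CT)^{-1/2}=\tfrac12(z_1z_2z_3)^{1/2}\Big(1-\tfrac14(z_1z_2+z_2z_3+z_3z_1)\Big)^{-1/2}.$$
Expanding the last factor shows that this is the moment generating function of a mixture $X$ of independent gamma triples.

The marginals of $X$ are gamma with shape $1/2$. Since $CT$ has real eigenvalues, every centered linear form in $X$ satisfies (2.5). Yet $X$ is not multivariate gamma in the sense of [1, Definition 2.1]. That would require a real symmetric matrix with the same principal minors as $C$. Its off-diagonal entries would be $\pm\sqrt5$, and its determinant $-18\pm10\sqrt5\ne4$.

## 3 Proofs

We begin with three standard facts and a lemma in linear algebra.

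**Lemma 3.1.** *Let $F=\sum_{j\le q}I_j(f_j)$ with symmetric kernels, $q\ge1$ and $f_q\ne0$. The law of $F$ determines $q$ and*
$$\sigma(F):=\sup_{\|h\|=1}|\langle f_q,h^{\otimes q}\rangle|=\frac1{q!}\sup_{\|h\|=1}\big|\mathbb E[FH_q(W(h))]\big|.$$

*Proof.* We have $\sigma(F)>0$ by polarization. Borell's theorem [4] (see also [14]) states that
$$\lim_{u\to\infty}u^{-2/q}\log\mathbb P(|I_q(f_q)|>u)=-\tfrac12\,\sigma(F)^{-2/q}.$$
By the same theorem, the terms of lower order have negligible tails on this scale. So the limit also holds with $F$ in place of $I_q(f_q)$. ∎

**Lemma 3.2.** *If $Y_m\in\mathcal P_q$ converge in law to $Y$, then $\mathbb P(Y=0)\in\{0,1\}$.*

*Proof.* If $\liminf\|Y_m\|_2=0$, then $Y=0$ almost surely. Otherwise use the Carbery–Wright inequality [6],
$$\mathbb P(|Y_m|<\delta)\le Cq\,(\delta/\|Y_m\|_2)^{1/q},$$
where $C$ is absolute. It passes from polynomials in finitely many variables to $\mathcal P_q$ by $L^2$ approximation. The portmanteau theorem gives $\mathbb P(|Y|<\delta)=O(\delta^{1/q})$. ∎

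We identify kernels of order two with symmetric Hilbert–Schmidt operators.

**Lemma 3.3.** *The law of $a+W(g)+I_2(A)$ determines the nonzero eigenvalues $\lambda$ of $A$, their multiplicities $m_\lambda$, and the norms of the projections $g_\lambda$ of $g$ on the corresponding eigenspaces.*

*Proof.* With $g_0$ the projection of $g$ on $\ker A$, the cumulant generating function is
$$az+\frac{z^2\|g_0\|^2}2+\sum_{\lambda\ne0}\Big(-\frac{m_\lambda}2\log(1-2\lambda z)-m_\lambda\lambda z+\frac{z^2\|g_\lambda\|^2}{2(1-2\lambda z)}\Big).$$
Its derivative extends meromorphically to $\mathbb C$, with poles at the points $1/(2\lambda)$. The residue there is $-m_\lambda/2$, and the coefficient of order two gives $\|g_\lambda\|^2$. ∎

**Lemma 3.4.** *Let $n\ge2$ and $|b|>1$. Let $A(t)$ be symmetric Hilbert–Schmidt operators, linear in $t\in\mathbb R^n$. Suppose that the nonzero eigenvalues of $A(t)$, with multiplicity, are the nonzero entries of the list*
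$$\ell(t)+|t|,\quad\ell(t)-|t|,\quad\ell(t)\ \ (n-2\text{ times}).\tag{3.1}$$
*Then $n=2$, and all the $A(t)$ vanish on the orthogonal complement of a fixed plane.*

*Proof.* Let $K$ be an invertible symmetric $r\times r$ matrix, and suppose that
$$\begin{pmatrix}K&0\\0&0\end{pmatrix}+s\begin{pmatrix}P&Q\\Q^*&D\end{pmatrix}$$
has rank at most $r$ for all $s$. Its Schur complement vanishes, so $D=sQ^*(K+sP)^{-1}Q$ for small $s\ne0$. Expanding in $s$ gives
$$D=0,\qquad Q^*K^{-1}Q=0,\qquad Q^*K^{-1}PK^{-1}Q=0.\tag{3.2}$$

We first reduce to $n\times n$ matrices, as in [17, Proposition 2.6]. The operator $A(b)$ is positive semidefinite of rank $n$. Let $E$ be its range. Apply (3.2) to $A(b)+sA(t)$. Here $K$ is positive definite, so $D=0$ and $Q=0$. Thus $A(t)$ vanishes on $E^\perp$, and its spectrum on $E$ is the list (3.1).

The matrix $B(t)=A(t)|_E-\ell(t)I$ then has trace zero and rank two for $t\ne0$. In particular $B$ is injective. Suppose that $n\ge3$. Choose an orthonormal basis in which $B(e_1)=K\oplus0$ with $K=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. Let $P(t),Q(t),D(t)$ be the blocks of $B(t)$, and let $q_1(t),q_2(t)$ be the rows of $Q(t)$.

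By (3.2), $D=0$ and $q_1^*q_2+q_2^*q_1=0$. So for each $t$ one of the two rows is zero. A vector space is not the union of two proper subspaces, so we may assume $q_2\equiv0$. The last identity in (3.2) becomes $P_{22}\,q_1^*q_1=0$, whence $q_1\equiv0$ or $P_{22}\equiv0$.

Since $\operatorname{tr}P=0$, the image of $B$ has dimension at most $2$ in the first case and at most $n-1$ in the second. Both contradict injectivity. ∎

**Proof of Theorem 2.1.** Both coordinates of $X$ have an exponential moment, so $M(t)=\mathbb Ee^{\langle t,X\rangle}$ is analytic near $0$. Write $M^{-2}=\sum_{k\ge0}D_k$, where $D_k$ is a real homogeneous polynomial of degree $k$. For $t\in\mathbb R^2$,
$$\sum_kD_k(t)z^k=\prod_j\big(1-2\lambda_j(t)z\big)e^{2\lambda_j(t)z}.$$
This entire function of $z$ is a locally uniform limit of real polynomials with only real zeros. For any such function $\sum d_kz^k$, the Jensen polynomials $\sum_{k\le m}\frac{m!}{(m-k)!}d_kz^k$ have only real zeros (see [7]). Hence
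$$J_m(t)=\sum_{k=0}^m\frac{m!}{(m-k)!\,m^k}D_k(t)$$
is a real polynomial in two variables with $J_m(0)=1$, and $z\mapsto J_m(zt)$ has only real zeros for every real $t$.

The Helton–Vinnikov theorem [11] says that every polynomial with these properties can be written
$$J_m(t)=\det(I-2A_m(t)),$$
with $A_m(t)$ a real symmetric matrix, linear in $t$. The Taylor coefficients of $\log J_m$ converge to those of $-2\log M$. Therefore
$$\operatorname{tr}A_m(t)^k\longrightarrow\sum_j\lambda_j(t)^k\qquad(k\ge2).\tag{3.3}$$

We pass to the limit by compactness, in the spirit of [3, Theorem 1.2]. After an orthogonal conjugation, $A_m(e_1)^2+A_m(e_2)^2$ is diagonal with nonincreasing entries. By (3.3) its trace is at most a constant $C$. Regard the matrices as operators on $\ell^2\simeq\mathfrak H$, and let $\Pi_r$ be the projection on the first $r$ coordinates. Then $\|A_m(e_i)(I-\Pi_r)\|^2\le C/r$, so
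$$\|A_m(e_i)-\Pi_rA_m(e_i)\Pi_r\|\le2\sqrt{C/r}.$$
The two sequences are thus relatively compact in operator norm. Along a subsequence, $A_m(t)\to A(t)$ for all $t$, where $A(t)$ is linear in $t$ and is Hilbert–Schmidt by Fatou's lemma.

The Hilbert–Schmidt norms are bounded, so the convergence holds in each Schatten norm of index $k\ge3$. Hence $\operatorname{tr}A(t)^k=\sum_j\lambda_j(t)^k$ for $k\ge3$. The compactly supported measure $\sum_j\lambda_j^4\delta_{\lambda_j}$ is determined by its moments. So the nonzero eigenvalues of $A(t)$ are the nonzero $\lambda_j(t)$, with multiplicity.

It follows that $\langle t,X\rangle$ has the law of $I_2(A(t))$ for every $t$. Thus $X$ has the law of $(I_2(A(e_1)),I_2(A(e_2)))$. ∎

**Proof of Proposition 2.1.** Write $(N_1+1,N_2)=r(\cos\phi,\sin\phi)$. Given $r$, the angle $\phi$ has density proportional to $e^{r\cos\phi}$. Summing over the four solutions of $\sin2\phi=y$, the conditional density of $\sin2\phi$ is proportional to
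$$\frac1{\sqrt{1-y^2}}\sum_\pm\cosh\Bigg(r\sqrt{\frac{1\pm\sqrt{1-y^2}}2}\Bigg)=\sum_{j\ge0}c_j(r)(1-y^2)^{j-1/2},\qquad c_j(r)\ge0.$$
The $j$-th term is proportional to the density of one coordinate of a uniform point on the unit sphere of $\mathbb R^{2j+2}$. Take two coordinates of that point and mix over $j$. This gives a vector $Y\in\mathbb R^2$ which, given $r$, is rotation invariant with $Y_1$ distributed as $\sin2\phi$.

Put $X=r^2(b+Y)$. Then
$$\langle t,X\rangle\overset{\rm law}=\ell(t)\big((N_1+1)^2+N_2^2\big)+2|t|(N_1+1)N_2,$$
which is (2.1) in the variables $(N_1\pm N_2)/\sqrt2$.

Suppose that $X$ is a polynomial vector. By Lemma 3.1 it is a $\mathcal P_2$-vector. So $\langle t,X\rangle$ has the law of $a(t)+W(g(t))+I_2(A(t))$, with $a,g,A$ linear in $t$. By Lemmas 3.3 and 3.4, the $A(t)$ act on a fixed plane, on which $A(t)-\ell(t)I$ has eigenvalues $\pm|t|$. In a suitable orthonormal basis of that plane,
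$$A(t)-\ell(t)I=\begin{pmatrix}t_1&t_2\\t_2&-t_1\end{pmatrix}.$$

For $t_\theta=(\cos\theta,\sin\theta)$, the eigenvalue $\ell(t_\theta)+1$ has unit eigenvector $u_\theta=(\cos\frac\theta2,\sin\frac\theta2)$. Lemma 3.3 and (2.1) give
$$\langle g(t_\theta),u_\theta\rangle^2=2(\ell(t_\theta)+1)^2$$
whenever the right side is nonzero. By analyticity, $\langle g(t_\theta),u_\theta\rangle=\pm\sqrt2(\ell(t_\theta)+1)$ on $\mathbb R$, with a fixed sign. Under $\theta\mapsto\theta+2\pi$ the left side changes sign and the right side does not. This is a contradiction. ∎

**Proof of Theorem 2.2.** Let $\Theta$ be uniform on the unit sphere of $\mathbb R^n$, and write $(\Theta_1,\Theta_2)=\sqrt\rho\,(\cos\phi,\sin\phi)$. The angle $\phi$ is uniform and independent of $\rho\sim\mathrm{Beta}(1,\beta)$, where $\beta=(n-2)/2$. The integral formula for $\log\Gamma$ gives, for $s\ge0$,
$$\mathbb E\rho^s=\exp\Big(-\int_0^\infty(1-e^{-sx})\,\vartheta(x)\frac{dx}x\Big),\qquad\vartheta(x)=\frac{1-e^{-\beta x}}{e^x-1}.$$
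The same formula with $\vartheta(2x)$ in place of $\vartheta(x)$ gives $\mathbb E\rho^{s/2}$. Moreover
$$\frac{\vartheta(2x)}{\vartheta(x)}=\frac{1+e^{-\beta x}}{1+e^x}<1.$$
So $\mathbb E\rho^s/\mathbb E\rho^{s/2}$ is the Laplace transform of an infinitely divisible law on $[0,\infty)$. Hence there is $V\in(0,1]$, independent of $\Theta$, with $V\sqrt\rho\overset{\rm law}=\rho$. It follows that
$$V\Theta_1\overset{\rm law}=\rho\cos\phi\overset{\rm law}=\rho\sin2\phi=2\Theta_1\Theta_2.\tag{3.4}$$

Let $S\sim\chi^2_n$ be independent of $(V,\Theta)$, and set
$$X=(S-n)\,b+SV\Theta.$$
Let $u_1,\dots,u_{n-1}$ be orthonormal. The vectors $(V\langle u_j,\Theta\rangle)_{j<n}$ and $(2\Theta_j\Theta_n)_{j<n}$ are $O(n-1)$-invariant, so by (3.4) they have the same law. Since $\sqrt S\,\Theta$ is standard Gaussian,
$$\big(\langle u_j,X\rangle\big)_{j<n}\overset{\rm law}=\Big(\ell(u_j)\sum_{i=1}^n(N_i^2-1)+2N_jN_n\Big)_{j<n}.$$
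Every hyperplane projection is a linear image of such a vector, and so is an $\mathcal H_2$-vector. The formula also shows that $\langle t,X\rangle$ has the second chaos law with eigenvalues (3.1). This is (2.2).

If $X$ were a polynomial vector, it would be a $\mathcal P_2$-vector by Lemma 3.1. By Lemma 3.3, its kernels of order two would satisfy the hypothesis of Lemma 3.4. This forces $n=2$, a contradiction. ∎

**Proof of Theorem 2.3.** Put $k=n-1$, $c=n+1$ and $U(s)=s(s-c)^2$. The right side of (2.3) is $O(k)$-invariant, with squared norm $U(S)$ where $S\sim\chi_k^2$. On $(0,c)$, the function $U$ attains its maximum $v_n$ at $c/3$.

We seek $Z=\sqrt T\,\Theta$, with $\Theta$ uniform on the unit sphere of $\mathbb R^n$ and independent of $T$. Then (2.3) amounts to
$$T\xi\overset{\rm law}=U(S),\qquad\xi=\Theta_1^2+\dots+\Theta_k^2\sim\mathrm{Beta}(\tfrac k2,\tfrac12).\tag{3.5}$$
As usual for isotropic laws (see [9]), this is an Abel equation. The difficulty is to show that its solution is a positive measure. Define
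$$w(s)=e^{-s/2}|s-c|^{2-k},\qquad\psi(u)=\sum_{s>0:\,U(s)=u}\frac{w(s)}{|U'(s)|}.$$
The density of $U(S)$ is $c_ku^{k/2-1}\psi(u)$, where $c_k=2^{-k/2}/\Gamma(k/2)$. For $v>0$ let
$$\Psi(v)=\int_v^\infty\frac{\psi(u)\,du}{\sqrt{u-v}}=\int_{\{s>0:\,U(s)>v\}}\frac{w(s)\,ds}{\sqrt{U(s)-v}}.$$
Steps 1–3 show that $\Psi$ is nonincreasing.

*Step 1: the two branches.* Write $\Psi=\Psi_0+\Psi_\infty$, for the contributions of $s<c$ and $s>c$. On $(c,\infty)$ the function $U$ increases, and
$$\frac{w(s)}{U'(s)}=\frac{e^{-s/2}(s-c)^{1-k}}{3s-c}$$
decreases. So the corresponding part $\psi_\infty$ of $\psi$ is continuous and decreasing, with rapid decay. Hence $\Psi_\infty(v)=\int_0^\infty\psi_\infty(v+r)r^{-1/2}dr$ is continuous and decreases to $0$.

We have $\Psi_0=0$ on $[v_n,\infty)$. For smaller $v$, substitute
$$s=c\big(\tfrac13+x\big),\qquad y=x\sqrt{1-x},\qquad-\tfrac13<x<\tfrac23.$$
Then $U(s)=v_n-c^3y^2$. The map $x\mapsto y$ is a diffeomorphism onto $\{y^2<4/27\}$, with $y'>0$ and
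$$y'''=-\tfrac38(1-x)^{-5/2}-\tfrac38(1-x)^{-3/2}<0.$$
Let $\omega(x)=w(c/3+cx)$, and define $g$ by $g(y(x))=\omega(x)/y'(x)$. We obtain
$$\Psi_0(v_n-c^3r^2)=c^{-1/2}\int_0^\pi g(r\cos\theta)\,d\theta,\qquad0<r<\sqrt{4/27}.\tag{3.6}$$
In particular $\Psi$ is finite and continuous, except for a downward jump at $v_n$ of size $\pi w(c/3)/\sqrt c$.

*Step 2: monotonicity for $k\ge2$.* With primes denoting derivatives in $x$,
$$\frac{d^2g}{dy^2}=\frac{\omega}{y'^3}\Big(\frac{\omega''}\omega-3\,\frac{\omega'}\omega\,\frac{y''}{y'}+3\Big(\frac{y''}{y'}\Big)^2-\frac{y'''}{y'}\Big).$$
On $(0,c)$ we have $\frac{d^2}{ds^2}\log w=(k-2)/(c-s)^2\ge0$, so $\omega''/\omega\ge(\omega'/\omega)^2$. The quadratic form $\alpha^2-3\alpha\beta+3\beta^2$ is nonnegative, and $y'''/y'<0$. Hence $g$ is convex, and $g(y)+g(-y)$ is nondecreasing for $y\ge0$. By (3.6), $\Psi_0$ is nonincreasing.

*Step 3: monotonicity for $k=1$.* Now $c=3$ and $v_n=4$. By Step 1 it suffices to consider $0<v<4$, where we treat the two branches together. Let $0<s_1<s_2<3<s_3$ be the roots of $U(s)=v$, so that $\prod_i(z+s_i)=z(z+3)^2+v$. With principal square roots, the function
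$$\Phi(z)=\frac{z+3}{\sqrt{z+s_1}\sqrt{z+s_2}\sqrt{z+s_3}}$$
is analytic off $(-\infty,0]$. For $s>0$, the quantity $-\operatorname{Im}\Phi(-s+i0)$ equals $|s-3|/\sqrt{U(s)-v}$ on $(s_1,s_2)\cup(s_3,\infty)$, and is zero on the other two intervals.

Let $\mathcal L$ be the curve of points at distance $2$ from $(-\infty,0]$, running from $-\infty-2i$ to $-\infty+2i$. Collapsing it onto the half-line gives
$$\frac{\Psi(v)}\pi=\frac1{2\pi i}\int_{\mathcal L}e^{z/2}\Phi(z)\,dz.$$
On and outside $\mathcal L$ we have $|z(z+3)^2|\ge8$. So, uniformly there,
$$\Phi(z)=\sum_{j\ge0}\binom{-1/2}jv^j\,z^{-j-1/2}(z+3)^{-2j}.$$
Termwise Laplace inversion yields $\Psi(v)/\pi=\sum_{j\ge0}\binom{-1/2}jm_jv^j$, where for $j\ge1$
$$m_j=\int_0^{1/2}\frac{(\frac12-\tau)^{j-1/2}}{\Gamma(j+\frac12)}\,\frac{\tau^{2j-1}e^{-3\tau}}{\Gamma(2j)}\,d\tau.$$
Put $M_j=2^{1/2-3j}/\Gamma(3j+\frac12)$. For $j\ge1$,
$$e^{-3/2}M_j\le m_j\le M_j,\qquad\frac{M_{j+1}}{M_j}=\frac1{(6j+1)(6j+3)(6j+5)}\le\frac1{693},\qquad\Big|\binom{-1/2}j\Big|\le\frac12.$$
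Consequently, for $0<v<4$,
$$\frac{\Psi'(v)}\pi\le\frac{M_1}2\Big(-e^{-3/2}+\sum_{j\ge2}j\Big(\frac4{693}\Big)^{j-1}\Big)<\frac{M_1}2(-0.2+0.02)<0.$$

*Step 4: the radial law.* Let $\nu=-d\Psi$, a positive measure on $(0,\infty)$ with $\nu((v,\infty))=\Psi(v)$. By Tonelli's theorem, for $a>0$,
$$\pi\int_a^\infty\psi(u)\,du=\int_a^\infty\frac{\Psi(v)\,dv}{\sqrt{v-a}}=\int_{(a,\infty)}2\sqrt{v-a}\;\nu(dv)=\int_a^\infty\!\!\int_{(u,\infty)}\frac{\nu(dv)}{\sqrt{v-u}}\,du.$$
Hence $\pi\psi(u)=\int_{(u,\infty)}(v-u)^{-1/2}\nu(dv)$ for almost every $u$.

Write $B_k=B(\frac k2,\frac12)$. The variable $v\xi$ has density $B_k^{-1}v^{(1-k)/2}u^{k/2-1}(v-u)^{-1/2}$ on $(0,v)$. Mixing these densities against
$$\mu(dv)=\pi^{-1}c_kB_k\,v^{(k-1)/2}\,\nu(dv)$$
therefore gives the density of $U(S)$. Integrating in $u$ shows that $\mu$ is a probability measure, and $T\sim\mu$ solves (3.5).

By Step 1,
$$\mu(\{v_n\})=c_kB_k\,v_n^{(k-1)/2}\,w(c/3)/\sqrt c=a_n.$$
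Moreover, for $n\ge2$,
$$\frac{a_{n+2}}{a_n}=\frac{n+1}{3n}\Big(1+\frac2{n+1}\Big)^{(n+1)/2}e^{-1/3}<\frac{e^{2/3}}2<1.$$
To two decimal places, $a_2,\dots,a_7$ are $0.88,\ 0.79,\ 0.68,\ 0.57,\ 0.47,\ 0.38$. This proves (2.4).

*Step 5: conclusion.* The $j$-th component on the right of (2.3) is $H_3(G_j)+G_j\sum_{i\ne j}H_2(G_i)$, which lies in $\mathcal H_3$. By invariance, all hyperplane projections of $Z$ are $\mathcal H_3$-vectors. If $Z$ were a $\mathcal P_q$-vector, then $|Z|^2-v_n$ would have the law of an element of $\mathcal P_{2q}$. Then (2.4) would contradict Lemma 3.2. ∎

**Proof of Theorem 2.4.** Let $L:\mathbb R^n\to\mathbb R^{n-1}$ be linear. Realize $N$ as $W(h)$, and realize $LZ$ in the third chaos of the restriction of $W$ to $h^\perp$. Then
$$H_p(N)Le_1+\varepsilon H_{p-3}(N)LZ$$
has components in $\mathcal H_p$. This proves the first assertion. It also shows that $X_1^\varepsilon$ has the law of an element of $\mathcal H_p$ with $\sigma\ge1$ and second moment $p!+O(\varepsilon^2)$.

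Suppose that, along a sequence $\varepsilon\downarrow0$, we have $X^\varepsilon\overset{\rm law}=F^\varepsilon$ with $F^\varepsilon$ in a finite sum of chaoses.

*Step 1: locating the leading term.* By Lemma 3.1, the components of $F^\varepsilon$ lie in $\mathcal P_p$, and $F_1^\varepsilon$ has degree $p$ with $\sigma(F_1^\varepsilon)\ge1$. Choose a unit vector $h_\varepsilon$ and a sign $\eta_\varepsilon$ such that $N_\varepsilon=W(h_\varepsilon)$ satisfies
$$\eta_\varepsilon\,\mathbb E[F_1^\varepsilon H_p(N_\varepsilon)]\ge p!\,(1-\varepsilon^2).$$
Then $\|F_1^\varepsilon-\eta_\varepsilon H_p(N_\varepsilon)\|_2=O(\varepsilon)$.

For odd $p$ we absorb the sign into $h_\varepsilon$. For even $p$, the variables $H_p(N)$ and $-H_p(N)$ have different laws, while $F_1^\varepsilon\to H_p(N)$ in law. So $\eta_\varepsilon=1$ for small $\varepsilon$. The other components of $F^\varepsilon$ are $O(\varepsilon)$ in $L^2$. Expanding in Hermite polynomials of $N_\varepsilon$, we get
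$$F^\varepsilon=H_p(N_\varepsilon)e_1+\varepsilon R^\varepsilon(N_\varepsilon),\qquad R^\varepsilon(x)=\sum_{j=0}^pH_j(x)R_j^\varepsilon.$$
Here $(R_0^\varepsilon,\dots,R_p^\varepsilon)$ is independent of $N_\varepsilon$, has components in $\mathcal P_p$, and is bounded in $L^2$. By hypercontractivity it is bounded in every $L^r$ with $r<\infty$.

Passing to a subsequence, we may assume that it converges in law to $(R_0,\dots,R_p)$. Put $R(x)=\sum_jH_j(x)R_j$ and
$$\Delta_\varepsilon(x,t)=e^{-x^2/2}\Big(\mathbb Ee^{i\langle t,R^\varepsilon(x)\rangle}-\mathbb Ee^{iH_{p-3}(x)\langle t,Z\rangle}\Big).$$
Define $\Delta$ in the same way with $R$ in place of $R^\varepsilon$. For each $x$, we have $\Delta_\varepsilon(x,t)\to\Delta(x,t)$ locally uniformly in $t$. For bounded $t$, the moment bounds show that the functions $\Delta_\varepsilon(\cdot,t)$ stay in a bounded subset of $\mathcal S(\mathbb R)$.

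The characteristic functions of $F^\varepsilon$ and $X^\varepsilon$ agree at $t/\varepsilon$. This means that
$$\int_{\mathbb R}e^{it_1H_p(x)/\varepsilon}\,\Delta_\varepsilon(x,t)\,dx=0\qquad(t\in\mathbb R^n).\tag{3.7}$$

*Step 2: separating the critical values.* Let $\mathcal V$ be the set of critical values of $H_p$, and let $\mathcal C_y$ be the set of critical points with value $y$. Hermite's equation is $H_p''-xH_p'+pH_p=0$, and the zeros of $H_p$ are simple. So $H_p''=-py\ne0$ on $\mathcal C_y$.

We apply the stationary phase formula [13, Theorem 7.7.5] near the critical points and integrate by parts elsewhere. As $\lambda\to+\infty$,
$$\lambda^{1/2}\int e^{i\lambda H_p(x)}a(x)\,dx=\sum_{y\in\mathcal V}\kappa_y\,e^{i\lambda y}\sum_{x\in\mathcal C_y}a(x)+o(1),\qquad\kappa_y=\sqrt{\frac{2\pi}{p|y|}}\;e^{-\frac{i\pi}4\operatorname{sgn}y},$$
uniformly for $a$ in bounded subsets of $\mathcal S(\mathbb R)$.

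Fix $t$ with $t_1>0$. Along a further subsequence, $e^{it_1y/\varepsilon}\to\zeta_y$ for each $y\in\mathcal V$, with $|\zeta_y|=1$. For $s\in\mathbb R$, apply (3.7) at $t+\varepsilon se_1$, so that $\lambda=t_1/\varepsilon+s$. In the limit,
$$\sum_{y\in\mathcal V}\kappa_y\,\zeta_y\,e^{isy}\sum_{x\in\mathcal C_y}\Delta(x,t)=0.$$
The functions $s\mapsto e^{isy}$ are linearly independent. Hence
$$\sum_{x\in\mathcal C_y}\Delta(x,t)=0\qquad(y\in\mathcal V).\tag{3.8}$$
By complex conjugation and continuity, (3.8) holds for all $t\in\mathbb R^n$.

*Step 3: the contradiction.* Let $x_0$ be a positive zero of $H_{p-1}=H_p'/p$, and put $y_0=H_p(x_0)$ and $\alpha=H_{p-3}(x_0)$. Consecutive Hermite polynomials have no common zero, so the three-term recurrence gives $(p-2)\alpha=x_0H_{p-2}(x_0)\ne0$.

Sonin's identity $(pH_p^2+H_p'^2)'=2xH_p'^2$ shows that $|H_p|$ takes distinct values at distinct nonnegative critical points. Therefore $\mathcal C_{y_0}=\{x_0\}$ for odd $p$, and $\mathcal C_{y_0}=\{x_0,-x_0\}$ for even $p$.

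Since $Z$ is symmetric, (3.8) says that the law of $\alpha Z$ is the average of the laws of $R(x)$ over $x\in\mathcal C_{y_0}$. In particular
$$a_n=\frac1{\#\mathcal C_{y_0}}\sum_{x\in\mathcal C_{y_0}}\mathbb P\big(|R(x)|^2=\alpha^2v_n\big).$$
Each variable $|R(x)|^2-\alpha^2v_n$ is a limit in law of elements of $\mathcal P_{2p}$. By Lemma 3.2, each probability in the sum is $0$ or $1$. So $a_n\in\{0,\frac12,1\}$, which contradicts (2.4). ∎
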